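\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{On consistency of a test of discrimination\\ between classes of distribution tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the consistency of Rodionov's test for
distribution tails. The test statistic is compared, sample by sample,
with a mean of exponential variables, and Chebyshev's inequality does
the rest. The same argument covers close tails, under a weaker
condition on the number of order statistics. The uniform versions of
these results are false as originally stated; we prove them in a
corrected and sharp form.
\end{abstract}

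\section{Introduction}

Let $X_{(1)}\le\ldots\le X_{(n)}$ be the order statistics of $n$
independent observations with a distribution function (d.f.) $F$.
Throughout, every d.f. $G$ is continuous and satisfies $G(x)<1$ for
all $x$, so that its cumulative hazard
\[
\Lambda_G(x)=-\ln(1-G(x))
\]
is finite, continuous and nondecreasing.

Our subject is the problem of deciding, from the $k+1$ largest
observations, whether the tail of $F$ is lighter or heavier than that
of a given d.f. $F_0$. Within a maximum domain of attraction one can
use estimators of the extreme value index, such as Hill's
\cite{Hill,Dehaan}. Rodionov \cite{Rod} (see also the preprint
\cite{Rod17}) introduced a test that needs no such assumption. His main
theorem \cite[Theorem~2]{Rod} states that the test is consistent, and
\cite[Theorem~3]{Rod} extends this to closer tails. The later works
\cite{Kogut,Kant,Rod23} study other statistics, among them location-
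and scale-free modifications.

The only proof of these two theorems known to us is the one in
\cite{Rod,Rod17}. It uses the conditional law of the top order
statistics given $X_{(n-k)}$ and a three-part proposition on stochastic
ordering, proved by means of generalized inverses. The ordering is then
passed to sums, the conditioning is removed, and the central limit
theorem is applied. Close tails require, in addition, an auxiliary
family of distributions, the asymptotic normality of intermediate order
statistics, the delta method and a law of large numbers for triangular
arrays.

We need none of these steps. The statistic is a linear functional of
$\Lambda_{F_0}$, and the hypothesis of the main theorem says that a
linear combination of $\Lambda_{F_0}$ and $\Lambda_F$ is nonincreasing.
Applying the functional to this combination gives at once an inequality
between the statistic and a mean of $k$ exponential variables. Close
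tails satisfy the same hypothesis on the range of the retained
observations, with a parameter of order $1/\ln n$, so the same proof
serves for them.

The ingredients are classical. The exponential variables come from
R\'enyi's representation \cite{Renyi}, which \cite{Rod} uses only under
the null hypothesis; we include its short proof. Comparison with an
exponential sample is the usual way to analyse the Hill estimator under
regular variation, see \cite[Section~3.2]{Dehaan} and
\cite[Proposition~2.2]{BT}. Comparison of order statistics and spacings
through a monotone transformation is also familiar in reliability
theory \cite{BP,Bart}. Our contribution is to observe that the
conditions of \cite{Rod} allow such a comparison directly.

One correction has to be made. The second items of
\cite[Theorems~2 and~3]{Rod} assert uniformity over classes whose
members may agree with $F_0$ up to an arbitrarily remote point. Taken
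literally, these assertions are false. We prove them when the expected
number of observations in the region where the tail condition holds is
at least $\lambda k$, for any $\lambda>1$, and show that $\lambda=1$ is
not enough. The first items are proved with no additional assumption.

Section~2 recalls the test, Section~3 states the results, and Section~4
contains the proofs. The theorems are numbered as in \cite{Rod}. The
whole proof of the main theorem is in Sections~\ref{aux}
and~\ref{main}.

\section{The model and the test of discrimination}

It is convenient to generate the samples from all d.f. at once. Let
$E_1,\ldots,E_n$ be independent standard exponential variables, and put
$X_i=\min\{x:\Lambda_F(x)\ge E_i\}$. Then the $X_i$ are independent
with d.f. $F$, and $\Lambda_F(X_{(i)})=E_{(i)}$. For $1\le k<n$ and a
function $f$ write
\[
T(f)=\frac1k\sum_{i=n-k+1}^n\bigl(f(X_{(i)})-f(X_{(n-k)})\bigr).
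\]
The statistic of \cite{Rod} and its counterpart built from the true
d.f. are
\[
R_{k,n}=T(\Lambda_{F_0}),\qquad
S_{k,n}=T(\Lambda_F)=\frac1k\sum_{i=n-k+1}^n\bigl(E_{(i)}-E_{(n-k)}\bigr).
\]
The second of them does not depend on $F$.

\begin{definition}[\cite{Rod}]
The condition $B(H,G)$ holds with parameters $\varepsilon\in(0,1)$ and
$x_0$ if $(1-H)^{1-\varepsilon}/(1-G)$ is nonincreasing on
$(x_0,\infty)$, that is, if
\begin{equation}\label{B}
\Lambda_G-(1-\varepsilon)\Lambda_H\quad\text{is nonincreasing on }(x_0,\infty).
\end{equation}
\end{definition}

Two classes $A_0$ and $A_1$ of d.f. are separated by $F_0$ if
$B(F,F_0)$ holds for each $F\in A_0$ and $B(F_0,F)$ holds for each
$F\in A_1$; the parameters may depend on $F$. With $u_{1-\alpha}$ the
standard normal quantile, the test is:
\begin{equation}\label{test}
\text{reject the hypothesis }F\in A_0\quad\text{if}\quad
\sqrt k\,(R_{k,n}-1)>u_{1-\alpha}.
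\end{equation}
For examples and simulations we refer to \cite{Rod}.

\section{Main results}

The critical value in \eqref{test} comes from the following fact.

\begin{theorem}\label{Th1}
If $F=F_0$, then $\sqrt k\,(R_{k,n}-1)\xrightarrow{d}\operatorname{N}(0,1)$
as $k,n\to\infty$.
\end{theorem}

Denote by $\Theta_\varepsilon(F_0)$ the class of d.f. $F$ for which
$B(F_0,F)$ or $B(F,F_0)$ holds with the given $\varepsilon$ and some
$x_0$. The alternative $\Theta(F_0)$ of \cite{Rod} is the union of
these classes. Let $\Theta_{\varepsilon,p}(F_0)$ consist of those
$F\in\Theta_\varepsilon(F_0)$ for which $x_0$ can be chosen with
$1-F(x_0)\ge p$. As $p\downarrow0$, these subclasses increase to the
whole of $\Theta_\varepsilon(F_0)$.

\begin{theorem}\label{Th2}
Let $k=k(n)\to\infty$ and $k/n\to0$ as $n\to\infty$.
\begin{enumerate}
\item[\rm(i)] For every $F\in\Theta(F_0)$,
\[
\sqrt k\,|R_{k,n}-1|\xrightarrow{P}+\infty .
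\]
More precisely, $\sqrt k\,(R_{k,n}-1)$ tends in probability to
$+\infty$ under $B(F_0,F)$ and to $-\infty$ under $B(F,F_0)$.
\item[\rm(ii)] Fix $\varepsilon\in(0,1)$ and $\lambda>1$. If
$p=p(n)\ge\lambda k/n$ for large $n$ (in particular, if $p>0$ is
fixed), then outside an event of probability $O(1/k)$
\[
\inf_{F\in\Theta_{\varepsilon,p}(F_0)}\sqrt k\,|R_{k,n}-1|
\ge\frac{\varepsilon\sqrt k}{2}\to+\infty .
\]
\end{enumerate}
\end{theorem}

Thus every member of $\Theta_\varepsilon(F_0)$ obeys the same lower
bound $\varepsilon\sqrt k/2$ with probability tending to one. In
\cite{Rod} the infimum in (ii) is written over all of
$\Theta_\varepsilon(F_0)$. That infimum does not diverge, however the
samples are coupled, for a reason going back to Bahadur and Savage
\cite{BS}. Indeed, for $t>0$ the d.f. $F$ with
$\Lambda_F=\Lambda_{F_0}-\varepsilon\max(\Lambda_{F_0}-t,0)$ lies in
$\Theta_\varepsilon(F_0)$, and the laws of the samples from $F$ and
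$F_0$ differ by at most $ne^{-t}$ in total variation. Letting
$t\to\infty$, we get
\[
\sup_{F\in\Theta_\varepsilon(F_0)}P_F\bigl(\sqrt k\,|R_{k,n}-1|\le1\bigr)
\ge P_{F_0}\bigl(\sqrt k\,|R_{k,n}-1|\le1\bigr),
\]
and the right-hand side has a positive limit by Theorem~\ref{Th1}.

\begin{corollary}
Let $F_0$ separate $A_0$ and $A_1$, and let $k\to\infty$, $k/n\to0$.
The rejection probability of the test \eqref{test} tends to $0$ for
each $F\in A_0$, to $\alpha$ for $F=F_0$, and to $1$ for each
$F\in A_1$.
\end{corollary}

We turn to close tails.

\begin{definition}[\cite{Rod}]
The condition $C(H,G)$ holds with parameters $\varepsilon>0$ and $x_0$
if $(1-H)\Lambda_H^{\varepsilon}/(1-G)$ is nonincreasing on
$(x_0,\infty)$.
\end{definition}

This ratio is positive for large $x$, and hence, being nonincreasing,
on all of $(x_0,\infty)$. So the condition says that $\Lambda_H>0$
there and
\begin{equation}\label{C}
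\Lambda_G-\Lambda_H+\varepsilon\ln\Lambda_H\quad
\text{is nonincreasing on }(x_0,\infty).
\end{equation}
Denote by $\Theta'(F_0)$ the class of d.f. $F$ that satisfy $C(F_0,F)$
or $C(F,F_0)$ and, for some $\delta\in(0,1)$,
\begin{equation}\label{delta}
1-F(x)\le(1-F_0(x))^\delta,\quad x>x_0 .
\end{equation}
Let $\Theta'_{\varepsilon,\delta,p}(F_0)$ consist of those $F$ for
which these conditions hold with the given $\varepsilon,\delta$ and
some $x_0$ such that $1-F(x_0)\ge p$.

\begin{theorem}\label{Th3}
Let $k/n\to0$ and $\sqrt k/\ln n\to\infty$ as $n\to\infty$.
\begin{enumerate}
\item[\rm(i)] For every $F\in\Theta'(F_0)$,
\[
\sqrt k\,|R_{k,n}-1|\xrightarrow{P}+\infty .
\]
\item[\rm(ii)] Fix $\varepsilon>0$, $\delta\in(0,1)$ and $\lambda>1$.
If $p=p(n)\ge\lambda k/n$ for large $n$, then outside an event of
probability $O((\ln n)^2/k)$
\[
\inf_{F\in\Theta'_{\varepsilon,\delta,p}(F_0)}\sqrt k\,|R_{k,n}-1|
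\ge\frac{\varepsilon\delta\sqrt k}{4\ln n}\to+\infty .
\]
\end{enumerate}
\end{theorem}

In \cite{Rod} the stronger condition $k^{1/2-a}/\ln n\to\infty$ for
some $a\in(0,1/2)$ is assumed. The last statement of this section is
not used in the proofs of the theorems. It shows that one cannot take
$\lambda=1$, even with a common $x_0$, that $\delta$ cannot be left
free in Theorem~\ref{Th3}(ii), and that the condition
$\sqrt k/\ln n\to\infty$ cannot be relaxed.

\begin{proposition}
Let $k\to\infty$ and $k/n\to0$.
\begin{enumerate}
\item[\rm(i)] Fix $F_0$, $\varepsilon\in(0,1)$ and $x_0$ with
$\Lambda_{F_0}(x_0)>\varepsilon$. There are d.f. $G_n$ satisfying
$B(G_n,F_0)$ with these parameters such that $1-G_n(x_0)=k/n$ and
\[
\liminf_{n\to\infty}P_{G_n}\bigl(\sqrt k\,|R_{k,n}-1|\le4\bigr)>1/4 .
\]
For any $\varepsilon'>0$ and $\delta\in(0,1)$ they also lie in
$\Theta'_{\varepsilon',\delta,k/n}(F_0)$ for large $n$.
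\item[\rm(ii)] Fix $F_0$ and $\varepsilon>0$. There are
$\delta_n\in(0,1)$ and $G_n\in\Theta'_{\varepsilon,\delta_n,1/2}(F_0)$
such that $\sqrt k\,(R_{k,n}-1)\xrightarrow{d}\operatorname{N}(0,1)$
under $G_n$.
\item[\rm(iii)] There are $F_0$ and $F\in\Theta'(F_0)$ such that
$\sqrt k\,(R_{k,n}-1)$ is bounded in probability whenever
$\sqrt k=O(\ln n)$.
\end{enumerate}
\end{proposition}

\section{Auxiliary results and proofs}

\subsection{Auxiliary results}\label{aux}

The following standard facts concern the exponential sample only.

\begin{lemma}\label{L}
The variable $kS_{k,n}$ is a sum of $k$ independent standard
exponential variables. If $\varepsilon>0$, $\lambda>1$ and
$\lambda k/n\le p\le1$, then the event
\[
\Omega(\varepsilon,p)=\bigl\{|S_{k,n}-1|\le\varepsilon/2,\ \
E_{(n-k)}>\ln(1/p)\bigr\}
\]
fails with probability at most
$\dfrac{4}{\varepsilon^2k}+\dfrac{\lambda}{(\lambda-1)^2k}$.
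\end{lemma}

\noindent\emph{Proof.} Following R\'enyi, put $E_{(0)}=0$ and
$Z_j=j(E_{(n-j+1)}-E_{(n-j)})$, $1\le j\le n$. The order statistics
have density $n!\,e^{-y_1-\ldots-y_n}$ on $\{0<y_1<\ldots<y_n\}$. The
linear map defining the $Z_j$ takes this set onto $(0,\infty)^n$,
preserves the sum of the coordinates and has determinant $\pm n!$.
Hence the $Z_j$ are independent standard exponential, and
$kS_{k,n}=Z_1+\ldots+Z_k$.

So $S_{k,n}$ has mean $1$ and variance $1/k$, and Chebyshev's
inequality gives the first term of the bound. The number $N$ of indices
$i$ with $E_i>\ln(1/p)$ is binomial with mean $np\ge\lambda k$, and the
same inequality gives
\[
P\bigl(E_{(n-k)}\le\ln(1/p)\bigr)=P(N\le k)\le\frac{np}{(np-k)^2}
\le\frac{\lambda}{(\lambda-1)^2k}.
\]

\subsection{The proof of Theorem \ref{Th1}}

Here $R_{k,n}=S_{k,n}$, so Lemma~\ref{L} and the central limit theorem
apply. This is the argument of \cite{Rod}.

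\subsection{The proof of Theorem \ref{Th2}}\label{main}

Let $F\in\Theta_{\varepsilon,p}(F_0)$ and suppose that
$\Omega(\varepsilon,p)$ occurs. Then
$\Lambda_F(X_{(n-k)})>\ln(1/p)\ge\Lambda_F(x_0)$, so $X_{(n-k)}>x_0$.
The functional $T$ is linear, and $T(f)\le0$ whenever $f$ is
nonincreasing on $[X_{(n-k)},X_{(n)}]$. Applying it to \eqref{B}, we
get $T(\Lambda_G)\le(1-\varepsilon)T(\Lambda_H)$. Since
$|S_{k,n}-1|\le\varepsilon/2$ and
$(1-\varepsilon)(1+\varepsilon/2)\le1-\varepsilon/2$, this yields
\begin{equation}\label{key}
\begin{aligned}
R_{k,n}&\ge S_{k,n}/(1-\varepsilon)\ge1+\varepsilon/2
&&\text{if }(H,G)=(F_0,F),\\
R_{k,n}&\le(1-\varepsilon)S_{k,n}\le1-\varepsilon/2
&&\text{if }(H,G)=(F,F_0).
\end{aligned}
\end{equation}
The event $\Omega(\varepsilon,p)$ is the same for all $F$ and fails
with probability $O(1/k)$ by Lemma~\ref{L}. This proves (ii). As
$k/n\to0$, any given $F\in\Theta(F_0)$ lies in
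$\Theta_{\varepsilon,2k/n}(F_0)$ for some $\varepsilon$ and all large
$n$, so \eqref{key} proves (i) as well.

\subsection{The proof of the corollary}

By Theorems~\ref{Th1} and~\ref{Th2}(i), the limit of
$\sqrt k\,(R_{k,n}-1)$ in the three cases is $-\infty$, standard normal
and $+\infty$, respectively.

\subsection{The proof of Theorem \ref{Th3}}

Put $\varepsilon_n=\varepsilon\delta/(2\ln n)$ and let $n$ be so large
that $\varepsilon_n<1$. By Lemma~\ref{L} and the union bound, the event
$\Omega(\varepsilon_n,p)\cap\{E_{(n)}\le2\ln n\}$ fails with
probability at most
\[
\frac{4}{\varepsilon_n^2k}+\frac{\lambda}{(\lambda-1)^2k}+\frac1n
=O\bigl((\ln n)^2/k\bigr).
\]
Suppose that it occurs, and let
$F\in\Theta'_{\varepsilon,\delta,p}(F_0)$, so that \eqref{C} holds with
$(H,G)=(F_0,F)$ or $(F,F_0)$. As before, $X_{(n-k)}>x_0$. By
\eqref{delta}, in both cases
$\Lambda_H(X_{(n)})\le E_{(n)}/\delta\le\varepsilon/\varepsilon_n$.
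The function $\varepsilon_nu-\varepsilon\ln u$ decreases for
$0<u\le\varepsilon/\varepsilon_n$. Therefore
\[
\Lambda_G-(1-\varepsilon_n)\Lambda_H
=(\Lambda_G-\Lambda_H+\varepsilon\ln\Lambda_H)
+(\varepsilon_n\Lambda_H-\varepsilon\ln\Lambda_H)
\]
is nonincreasing on $[X_{(n-k)},X_{(n)}]$. Applying $T$, we obtain
\eqref{key} with $\varepsilon_n$ in place of $\varepsilon$, which
proves (ii). Any given $F\in\Theta'(F_0)$ lies in
$\Theta'_{\varepsilon,\delta,2k/n}(F_0)$ for some $\varepsilon,\delta$
and all large $n$, and (i) follows.

\subsection{The proof of the proposition}

(i) Put $L=\Lambda_{F_0}(x_0)$. By continuity there is an interval $J$
of positive finite length, to the left of $x_0$, on which
$|\Lambda_{F_0}-(L-\varepsilon)|\le1/k$. Let $G_n$ spread the mass
$1-k/n$ uniformly over $J$, and let
\[
\Lambda_{G_n}(x)=\ln\frac nk+\frac{\Lambda_{F_0}(x)-L}{1-\varepsilon},
\quad x\ge x_0 .
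\]
Then $\Lambda_{F_0}-(1-\varepsilon)\Lambda_{G_n}$ is constant on
$(x_0,\infty)$, which gives $B(G_n,F_0)$. Once
$\ln(n/k)\ge\max(L,\varepsilon'/\varepsilon)$, on the same half-line
$\Lambda_{G_n}\ge\Lambda_{F_0}$ and
$\varepsilon'\ln\Lambda_{G_n}-\varepsilon\Lambda_{G_n}$ is
nonincreasing. This gives \eqref{delta} and $C(G_n,F_0)$ with the
parameter $\varepsilon'$.

For a sample from $G_n$ put
$Y_i=(\Lambda_{F_0}(X_i)-L+\varepsilon)I(X_i>x_0)$. Given $X_i>x_0$,
which has probability $k/n$, the variable $Y_i$ is distributed as
$\varepsilon+(1-\varepsilon)E_1$, with mean $1$ and second moment at
most $2$. Hence $W=k^{-1}\sum_{i=1}^nY_i$ has mean $1$ and variance at
most $2/k$, and $P(\sqrt k\,|W-1|>3)\le2/9$. By the central limit
theorem for the binomial law, the probability that at most $k$
observations exceed $x_0$ tends to $1/2$. On that event
$X_{(n-k)}\in J$ and all nonzero $Y_i$ come from the $k$ largest
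observations, so $|R_{k,n}-W|\le2/k$. The lower limit in question is
thus at least $1/2-2/9>1/4$.

(ii) For $n>\varepsilon$ let $\Lambda_{G_n}=\psi(\Lambda_{F_0})$, where
$\psi(u)=u-n-\varepsilon\ln(u/n)$ for $u>n$ and $\psi(u)=0$ otherwise.
Choose $x_0$ with $G_n(x_0)=1/2$. On $[x_0,\infty)$ the function in
\eqref{C} with $(H,G)=(F_0,G_n)$ is constant. The ratio
$\Lambda_{G_n}/\Lambda_{F_0}$ is positive and continuous there and
tends to $1$ at infinity, so \eqref{delta} holds with some $\delta_n$.
Almost surely all observations satisfy $\Lambda_{F_0}(X_i)>n$, and
$1-\varepsilon/n\le\psi'(u)\le1$ for $u>n$. Hence
$(1-\varepsilon/n)R_{k,n}\le S_{k,n}\le R_{k,n}$, so that
$\sqrt k\,(R_{k,n}-S_{k,n})\xrightarrow{P}0$. It remains to recall that
$\sqrt k\,(S_{k,n}-1)\xrightarrow{d}\operatorname{N}(0,1)$.

(iii) Take $1-F(x)=e^{-x}$ and $1-F_0(x)=(1+x)e^{-x}$ for $x\ge0$. Then
\eqref{delta} holds, and so does $C(F,F_0)$ with $\varepsilon=1/2$,
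because $\sqrt x/(1+x)$ decreases for $x>1$. Since
$\Lambda_F(x)-\Lambda_{F_0}(x)=\ln(1+x)$,
\[
0\le S_{k,n}-R_{k,n}\le\frac{S_{k,n}}{1+E_{(n-k)}} .
\]
Let $\sqrt k=O(\ln n)$. Lemma~\ref{L} with $p=n^{-1/2}$ shows that
$E_{(n-k)}>\frac12\ln n$ with probability tending to one. Thus both
$\sqrt k\,(S_{k,n}-R_{k,n})$ and $\sqrt k\,(S_{k,n}-1)$ are bounded in
probability, and so is their difference.

\end{document}
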